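# RISING AND FALLING MARKERS: A SHARP OVERDISPERSION THRESHOLD FOR ESTIMATING RELATIVE GROWTH RATES IN PSEUDOTIME MODELS

Claude

*Autonomous unpublished manuscript*

Pseudotime models of neurodegeneration describe each pathological marker as a negative binomial count whose mean changes exponentially along an unobserved disease clock. We ask when a fixed panel of markers determines its relative growth rates with error of order $D^{-1/2}$, where $D$ is the number of donors and their distribution along the clock is unknown. We answer this question for rationally independent growth rates and pseudotime distributions with support $[0,1]$. An explicit index separates two regimes. Above the threshold, the relative growth rates, relative seeding levels and dispersions are all estimable at rate $D^{-1/2}$, locally uniformly. At or below it, none of them is. A panel of rising markers is always below the threshold, however many markers it has. A rising and a falling marker whose variance-to-mean ratios cross within $[0,1]$ are above it exactly when the ratio at the crossing exceeds $4/3$. The proofs continue the disease trajectory to complex pseudotime. When the ratio exceeds $3/2$, they also give a closed-form estimating function that is unbiased at every pseudotime.

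*Keywords and phrases:* Pseudotime, Negative Binomial, Incidental Parameters, Semiparametric Information, Completeness.

## 1. Introduction.

Neuropathology can be measured only once in each brain. To recover dynamics from such snapshots, the B-BIND model of Agrawal et al. (2024) assigns each of $D$ donors a latent pseudotime in $[0,1]$. It treats $N$ markers as negative binomial counts with exponentially changing means. The distribution of pseudotime depends on who happened to donate, and it is unknown. In simulations, Agrawal et al. find that a wrong prior for this distribution leaves a bias that more donors do not remove. They recommend adding informative markers.

Two other parts of their study concern which markers to use. One simulation pairs a falling marker with a rising one and finds that they inform different stages of disease. Their data analysis then reduces the panel to seven markers and omits the neuronal count, the marker they report as declining. This raises a question: *does a falling marker supply something that no number of rising markers can?*

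We show that it can. For rationally independent growth rates and a pseudotime distribution of full support, a sufficiently overdispersed rising–falling pair allows pseudotime to be eliminated exactly from a set of estimating equations. The relative growth rates of the whole panel are then estimable at the parametric rate, without a prior. With rising markers alone, no estimator attains that rate locally uniformly. We find the exact boundary between the two cases.

### 1.1. *Relation to prior work.*

Pseudotimes are incidental parameters in the sense of Neyman and Scott (1948). They are classically removed by conditioning on a sufficient statistic (Lindsay, 1983), and Ma and Genton (2010) develop this approach for generalized linear latent variable models. The logarithmic link is not canonical for the negative binomial, and that reduction is unavailable here.

Functional differencing (Bonhomme, 2012) looks more generally for functions with conditional mean zero at every value of the latent variable. Their existence must be decided model by model, and Dhaene and Weidner (2023) give approximate substitutes when there are none. Chamberlain (2010) proved a zero-information theorem for binary panels with non-logistic errors. Cui and Xu (2026) show that with finitely many binary items and an unrestricted latent distribution, even identifiability fails almost everywhere. Our model is identified throughout, and the existence of such functions changes at a boundary inside its parameter space. To our knowledge, neither this threshold nor the role of the signs of the loadings has been described.

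The use of ideals of holomorphic functions to study unbiased estimators of zero in curved exponential families is due to Linnik (1968) and Kagan and Palamodov (1967), and we borrow it. Our additional step is to decide when a transcendental trajectory lies in a proper analytic subset of the relevant domain. The passage from completeness to zero information is standard (van der Vaart, 1998, Chapter 25). Our estimator is a weighted version of the minimum Hellinger distance estimator of Beran (1977).

### 1.2. *Organization.*

Section 2 describes the model. Section 3 states the results and explains the mechanism behind them. Section 4 applies them to the choice of markers, and Section 5 discusses their limitations. All proofs are in the Appendix.

## 2. Model description.

Donors are independent. Each has a pseudotime $t\sim G$ and counts $X\in\mathbb N_0^N$, where $N\ge2$ is fixed. Write $a_n,b_n$ for the seeding and growth parameters $\beta_0^n,\beta_1^n$ of Agrawal et al., and put

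$$u_n(t)=e^{a_n+b_nt},\qquad q_n(t)=\frac{u_n(t)}{1+u_n(t)} .$$

Given $t$, the counts are independent and negative binomial with dispersion parameters $A_n>0$:

$$f_\eta(x\mid t)=\omega(t)\,c_A(x)\,q(t)^x,\qquad c_A(x)=\prod_n\frac{\Gamma(x_n+A_n)}{\Gamma(A_n)\,x_n!},\qquad \omega(t)=\prod_n(1-q_n(t))^{A_n}. \tag{1}$$

Here $\eta=(a,b,A)$, $q^x=\prod_nq_n^{x_n}$ and $|x|=\sum_n x_n$. We assume that every $b_n\neq0$, and call marker $n$ *rising* if $b_n>0$ and *falling* otherwise. Its conditional mean is $A_nu_n(t)$, and its variance-to-mean ratio is $1+u_n(t)$.

The law $G$ is an unknown element of the set $\mathcal P$ of probability measures on $[0,1]$, which carries the weak topology. The counts have law $P_{\eta,G}$ and mass function $f_{\eta,G}$.

An affine change of pseudotime can be absorbed into $(a,b)$. We therefore estimate the quantities that such a change leaves fixed:

$$\gamma_n=b_n/b_1,\qquad \alpha_n=a_n-\gamma_na_1,\qquad \xi=(\alpha_n,\gamma_n)_{n\ge2},\qquad \theta=(\xi,A)\in\mathbb R^{3N-2}.$$

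The relative growth rates $\gamma_n$ and relative seeding levels $\alpha_n$ describe the trajectory through $\log u_n=\alpha_n+\gamma_n\log u_1$. The parameter $\theta$ is identified whenever $G$ is not a point mass (Lemma 2).

We call $(\eta^0,G^0)$ *generic* if $b_1^0,\dots,b_N^0$ are linearly independent over $\mathbb Q$ and $G^0$ has support $[0,1]$. The first condition holds for almost every vector of growth rates. We write $P^0=P_{\eta^0,G^0}$.

## 3. Model analysis.

### 3.1. *The index of a panel.*

For $1<p<\infty$, define

$$\Lambda_p(\eta)=\inf_{t\in[0,1],\ s\in\mathbb R}\ \max_n\ u_n(s)\big(1+q_n(t)^{-1/p}\big). \tag{2}$$

The threshold for estimation will be $\Lambda_2=1$. To interpret it, let

$$\kappa=\inf_{s\in\mathbb R}\max_n u_n(s),\qquad h_p(u)=u+u^{1-1/p}(1+u)^{1/p}.$$

If the panel has both rising and falling markers, the infimum $\kappa$ is attained at a unique *crossing time* $s^*$. For two markers, $1+\kappa$ is their common variance-to-mean ratio at that time.

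**PROPOSITION 1.** *If all growth rates have the same sign, then $\Lambda_p=0$. Otherwise the infimum in (2) is attained, $\Lambda_p$ is continuous in $\eta$, and $\Lambda_p\ge h_p(\kappa)$, with equality if $s^*\in[0,1]$. In particular, $\kappa>1/3$ implies $\Lambda_2>1$, and the converse holds if $s^*\in[0,1]$.*

### 3.2. *Statistics that eliminate pseudotime.*

**PROPOSITION 2.** *Let $(\eta^0,G^0)$ be generic and $1<p<\infty$. There is a nonzero $\psi\in L^p(P^0)$ with*

$$\mathbb E[\psi(X)\mid t]=0\quad\text{for $G^0$-almost every }t$$

*if and only if $\Lambda_p(\eta^0)>1$.*

Suppose that $s^*\in[0,1]$. If $\kappa\ge1/2$, such statistics exist for every finite $p$. If $\kappa<1/2$, they exist exactly when

$$p<\frac{\log(1/\kappa+1)}{\log(1/\kappa-1)} .$$

This exponent always exceeds one, so a falling marker always makes exact elimination possible. The condition $\kappa>1/3$ is what allows it with finite variance.

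The mechanism is as follows. A statistic corresponds to a power series, through

$$\psi(x)=F_x/c_A(x),\qquad F(w)=\sum_xF_xw^x,\qquad \mathbb E[\psi(X)\mid t]=\omega(t)F(q(t)). \tag{3}$$

Integrability of $\psi$ determines a domain on which $F$ is holomorphic, and unbiasedness says that $F$ vanishes on the trajectory. Now let pseudotime move in the imaginary direction. Each $u_n$ then rotates at its own speed $b_n$. If $\Lambda_p\le1$, the continued trajectory winds densely around a torus without being stopped by the boundary of the domain, which forces $F=0$. If $\Lambda_p>1$, the boundary stops it in every direction. The piece inside is then a closed analytic curve, and many functions vanish on it.

### 3.3. *Estimation above the threshold.*

Let $\widehat P$ be the empirical law of the counts. For laws with mass functions $f$ and $f'$, define

$$\Delta(P,P')^2=\sum_x(1+|x|)^{-N-1}\Big(\sqrt{f(x)}-\sqrt{f'(x)}\Big)^2 .$$

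Given a compact parameter set $\mathcal K$, let $(\hat\eta,\hat G)$ minimize $\Delta(\widehat P,P_{\eta,G})$ over $\mathcal K\times\mathcal P$, and put $\hat\theta=\theta(\hat\eta)$.

**PROPOSITION 3.** *Let $(\eta^0,G^0)$ be generic with $\Lambda_2(\eta^0)>1$. Let $\mathcal K$ be a compact subset of $\{\Lambda_2>1\}$ with $\eta^0$ in its interior. There are a neighbourhood $\mathcal V$ of $(\eta^0,G^0)$, a constant $C$, and a function $\psi(x;\theta)\in\mathbb R^{3N-2}$, smooth in $\theta$ near $\theta(\eta^0)$, such that the following hold for every $(\eta,G)\in\mathcal V$, with $\theta=\theta(\eta)$.*

*(a) $\mathbb E_\eta[\psi(X;\theta)\mid t]=0$ for every $t\in[0,1]$. The covariance matrix $\Sigma$ of $\psi(X;\theta)$ is finite, and $J=\mathbb E\,\partial_\theta\psi(X;\theta)$ is invertible.*

*(b) For every $(\eta',G')\in\mathcal K\times\mathcal P$,*

$$\|\theta(\eta')-\theta\|\le C\,\Delta(P_{\eta',G'},P_{\eta,G}). \tag{4}$$

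*(c) $\mathbb E\|\hat\theta-\theta\|^2\le C/D$ for every $D$.*

*(d) One Newton step from $\hat\theta$ for the equation $\sum_d\psi(X_d;\cdot)=0$ gives an estimator $\tilde\theta$ with $\sqrt D(\tilde\theta-\theta)\Rightarrow\mathcal N(0,J^{-1}\Sigma J^{-\top})$.*

The estimator $\hat\theta$ needs no bandwidth or smoothness assumption, and computing it does not require $\psi$. Two markers suffice even with unknown dispersions. Inequality (4) also covers a fit obtained with a wrong pseudotime prior: its error in $\theta$ is at most a constant times its lack of fit to the law of the counts.

### 3.4. *Estimation at and below the threshold.*

**PROPOSITION 4.** *Let $(\eta^0,G^0)$ be generic with $\Lambda_2(\eta^0)\le1$. For every coordinate $\theta_j$, every neighbourhood $\mathcal V$ of $(\eta^0,G^0)$ and every $M>0$,*

$$\liminf_{D\to\infty}\ \inf_{\check\theta_j}\ \sup_{(\eta,G)\in\mathcal V}P_{\eta,G}^{\otimes D}\Big(|\check\theta_j-\theta_j(\eta)|>M/\sqrt D\Big)\ge\frac12 ,$$

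*where the infimum is over all estimators. If $\Lambda_2(\eta^0)<1$, the conclusion holds without genericity.*

At a generic point, the proof varies only $\theta_j$ and $G$. Revealing all the other parameters would therefore not restore the parametric rate.

### 3.5. *A closed-form estimating function.*

The function in Proposition 3 comes from an existence theorem. With somewhat more overdispersion, an unbiased statistic can be written down.

**PROPOSITION 5.** *Let $N=2$, $b_1>0>b_2$ and $g=-b_2/b_1$. Suppose that $Y>0$ satisfies $\max\{\cos Y,\cos gY\}\le-1/(2\kappa)$. Such a $Y$ exists whenever $g$ is irrational and $\kappa>1/2$. For $w$ near $0$, put $v_n=w_n/\{\kappa(1-w_n)\}$ and*

$$F(w)=\exp\Big\{-\sum_{j,k\ge1}\frac gj\,\frac{\sin((j-gk)Y)}{\pi(j-gk)}\,v_1^jv_2^k\Big\}, \tag{5}$$

*where the last quotient is $Y/\pi$ if $j=gk$. Then $\psi(x)=F_x/c_A(x)$ satisfies $\psi(0)=1$. At every $t\in\mathbb R$, it has conditional mean zero and finite conditional moments of all orders.*

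Each value $\psi(x)$ involves only the finitely many terms with $j\le x_1$ and $k\le x_2$. For $g=1$ and $Y=\pi$, formula (5) reduces to $F=1-v_1v_2$, the algebraic equation of the trajectory. For irrational $g$ the trajectory satisfies no algebraic equation, and (5) takes its place.

## 4. Informing the choice of markers.

For one rising and one falling marker, minimizing over $s$ in (2) gives

$$\Lambda_2=\min_{t\in[0,1]}h_2(u_1(t))^{\lambda}\,h_2(u_2(t))^{1-\lambda},\qquad \lambda=\frac{|b_2|}{|b_1|+|b_2|}.$$

Section 5.4 of Agrawal et al. uses $(a_1,b_1)=(4,-4)$, $a_2=-4$ and three values of $b_2$. These designs lie on both sides of the threshold:

| $b_2$ | $s^*$ | $\kappa$ | $\Lambda_2$ |
|---|---|---|---|
| 2 | $4/3$ | 0.26 | 0.88 |
| 4 | $1$ | 1.00 | 2.41 |
| 6 | $4/5$ | 2.23 | 4.90 |

Proposition 4 applies to the first design. The other two have rational rate ratios, but Proposition 3 applies to all their sufficiently small generic perturbations.

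Three further consequences bear on design. First, adding a marker never decreases $\Lambda_2$. In a generic panel, one pair above the threshold therefore secures the parametric rate for every marker. Conversely, a reduced panel that retains only rising markers has $\Lambda_2=0$, however informative each marker is individually.

Second, overdispersion can help. With mean trajectories held fixed, $\Lambda_2\to0$ in the Poisson limit where all $A_n\to\infty$. For a panel with both signs, $\Lambda_2\to\infty$ when all $A_n\to0$.

Third, the equations in Proposition 3(a) are unbiased conditionally on pseudotime. They remain unbiased when donors are recruited by Braak or Thal stage, provided that stage and counts are independent given pseudotime.

## 5. Discussion.

For generic parameters, we have determined when the negative binomial pseudotime model can be fitted at the parametric rate without a model for pseudotime. The answer depends on the directions in which the markers move and on their overdispersion. When the crossing time lies in $[0,1]$, the criterion is that at every stage some marker has a variance-to-mean ratio above $4/3$.

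The results concern relative growth rates and do not address the absolute scale of the clock. The constants in Proposition 3 are not explicit, its estimating function is local, and we do not claim efficiency. We have not determined the optimal rate below the threshold, nor classified rationally dependent rates with $\Lambda_2\ge1$. In particular, we do not quantify the gain from a falling marker in a cohort of 84 donors. A natural next question is where the threshold lies when several brain regions have their own pseudotimes.

## APPENDIX: PROOFS

We use three classical results. The last two are in Hörmander (1990, Chapters II and VII).

* **Kronecker's theorem.** If $\gamma_1,\dots,\gamma_N$ are linearly independent over $\mathbb Q$, then $\{(e^{i\gamma_ny})_n:y>0\}$ is dense in the torus.
* **Reinhardt domains.** A union of open polydiscs centred at $0$ whose image under $w\mapsto(\log|w_n|)_n$ is convex is a domain of holomorphy. So is its product with a polydisc.
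* **Cartan's Theorem A.** Let $V$ be a closed complex submanifold of a domain of holomorphy. The global holomorphic functions vanishing on $V$ generate the ideal of $V$ at every point. Hence (i) they have no common zero outside $V$, and (ii) a vector at a point of $V$ that is annihilated by all their differentials is tangent to $V$.

Locally uniformly in $A$, the functions $c_A(x)$ and $1/c_A(x)$ and their first two derivatives in $A$ are bounded by polynomials in $|x|$. Positive constants $c,C$ may change from line to line.

### A.1. *Proof of Proposition 1.*

If the signs agree, sending $s$ to the appropriate infinity gives $\Lambda_p=0$. Otherwise $\max_nu_n(s)\to\infty$ as $|s|\to\infty$, locally uniformly in $\eta$. This gives attainment and continuity.

At $s^*$, some rising marker $m$ and some falling marker $n$ both have value $\kappa$, since otherwise the maximum could be lowered. Choose $\lambda\in(0,1)$ with $\lambda b_m+(1-\lambda)b_n=0$. Then $u_m^\lambda u_n^{1-\lambda}\equiv\kappa$.

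Bound the maximum in (2) below by the corresponding weighted geometric mean of terms $m$ and $n$. Since $\rho\mapsto1+(1+e^{-\rho})^{1/p}$ is log-convex, this mean is at least $\kappa\{1+(1+1/\kappa)^{1/p}\}=h_p(\kappa)$. If $s^*\in[0,1]$, taking $s=t=s^*$ gives the reverse inequality, because $h_p$ is increasing. Finally, $h_2(1/3)=1$. ∎

### A.2. *The domain.*

Fix $\eta^0$ and $p$. Unless indicated otherwise, $u$, $q$ and $\omega$ are evaluated at $\eta^0$. Put $r_n(t)=q_n(t)^{1/p}$, so that $q_n(t)<r_n(t)<1$. For small $\epsilon\ge0$, let

$$\Omega_\epsilon=\bigcup_{t\in[0,1]}\{w\in\mathbb C^N:|w_n|<e^\epsilon r_n(t)\text{ for all }n\}.$$

Its closure lies in the open unit polydisc. Each $\log r_n$ is concave in $t$, so $\Omega_\epsilon$ is logarithmically convex and is a domain of holomorphy.

Let $\mu(w)=w/(1-w)$, acting coordinatewise. Then $\mu(q(t))=u(t)$, and $W_\epsilon=\mu(\Omega_\epsilon)$ is bounded. The image under $\mu$ of the disc $|w|<r$ is the disc

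$$B(r)=\{u:|u|<r|1+u|\}.$$

It meets the real axis in $(-r/(1+r),\,r/(1-r))$. It contains every $u$ with $|u|\le r/(1+r)$, except $u=-r/(1+r)$.

By (2) and Proposition 1, $\Lambda_p\le1$ holds exactly when

$$u_n(s)\le\frac{r_n(t_0)}{1+r_n(t_0)}\quad\text{for all }n,\ \text{ for some }s\in\mathbb R,\ t_0\in[0,1]. \tag{6}$$

Equivalently, $\Lambda_p\le1$ exactly when the reflected trajectory $\{-u(s):s\in\mathbb R\}$ meets $\overline W_0$.

### A.3. *Proof of Proposition 2: nonexistence.*

Suppose that (6) holds and that $\psi\in L^p(P^0)$ has conditional mean zero. Put $F_x=\psi(x)c_A(x)$.

For $G^0$-almost every $t$, and hence for a dense set of $t$, we have $\mathbb E[|\psi|^p\mid t]<\infty$. For such $t$,

$$|F_x|\le C_t\,c_A(x)^{1-1/p}\,r(t)^{-x}.$$

Thus $F$ converges and is holomorphic on $\Omega_0$. By (3) and continuity, $F(q(t))=0$ for every $t\in[0,1]$.

Write $B_n=B(r_n(t_0))$, and extend $u_n(z)=e^{a_n+b_nz}$ to complex $z$. The function $F(\mu^{-1}(u(z)))$ is holomorphic on the open set

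$$O=\{z\in\mathbb C:u_n(z)\in B_n\text{ for all }n\}.$$

It vanishes on a real interval containing $t_0$, and hence on the component $O_0$ of $O$ that contains $t_0$. Both $u_n(t_0)$ and $u_n(s)$ lie in $B_n$, and $u_n$ is monotone on $\mathbb R$. So $s\in O_0$.

We claim that every point of $O$ on the line $s+i\mathbb R$ belongs to $O_0$. By (6), a point $z_0=s+iy$ can lie outside $O$ only if $e^{ib_ny}=-1$ for some $n$. These points form a discrete set, and rational independence allows only one such $n$ at each.

Near such a $z_0$, the coordinates other than $n$ stay inside their discs. On the side where $b_n\operatorname{Re}(z-z_0)<0$, we have $|u_n(z)|<u_n(s)$, so $u_n(z)\in B_n$ as well. Hence $O$ contains an open half-disc centred at $z_0$. This half-disc connects the two pieces of the line adjacent to $z_0$, which proves the claim.

Now consider

$$\phi\mapsto F\big(\mu^{-1}(u_1(s)e^{i\phi_1},\dots,u_N(s)e^{i\phi_N})\big),$$

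which is holomorphic near $0\in\mathbb C^N$. By the claim and Kronecker's theorem, it vanishes on a dense subset of a real neighbourhood of $0$. It therefore vanishes near $0$. Thus $F$ vanishes on an open set, so $F\equiv0$ and $\psi=0$. ∎

### A.4. *Proof of Proposition 2: construction.*

Here we assume only that $b^0$ is rationally independent and $\Lambda_p(\eta^0)>1$. For complex $\xi$ and $z$, set

$$\chi(\xi,z)=(e^{\alpha_n+\gamma_nz})_{n=1}^N,\qquad \alpha_1=0,\quad\gamma_1=1 .$$

The trajectory at parameter $\eta$ is $\chi(\xi(\eta),a_1+b_1t)$. Write $\xi^0=\xi(\eta^0)$.

*Step 1: trapping the trajectory.* The $\gamma_n^0$ have both signs and $\overline W_0$ is bounded. So we can choose $L>|a_1^0|+|b_1^0|$ such that $\chi(\xi^0,z)\notin\overline W_0$ whenever $|\operatorname{Re}z|=L$.

Since (6) fails, the compact set $\{-\chi(\xi^0,s):-L\le s\le L\}$ misses $\overline W_0$. By Kronecker's theorem, there is $Y>0$ with all $e^{\pm i\gamma_n^0Y}$ so close to $-1$ that $\chi(\xi^0,s\pm iY)\notin\overline W_0$ for $-L\le s\le L$.

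Let $R=\{z:|\operatorname{Re}z|<L,\ |\operatorname{Im}z|<Y\}$. By compactness, there are $\epsilon>0$ and a complex polydisc $U$ centred at $\xi^0$ such that

$$\chi(U\times\partial R)\cap\overline W_\epsilon=\emptyset . \tag{7}$$

Since $\gamma_2^0$ is irrational, we may also require that $k\gamma_2\notin\mathbb Z$ for all $\xi\in U$ and all integers $k$ with $0<|k|\le Y/\pi$.

*Step 2: a closed submanifold.* Let $\mathcal Z=U\times\Omega_\epsilon$, and consider

$$\Phi(\xi,z)=\big(\xi,\mu^{-1}(\chi(\xi,z))\big)\in\mathcal Z$$

on the open set $\{(\xi,z)\in U\times R:\chi(\xi,z)\in W_\epsilon\}$.

The map $\Phi$ is an immersion, because $\chi_1=e^z$. It is injective: equality of $\chi_1$ and $\chi_2$ at $z$ and $z'$ gives $z-z'=2\pi ik$ with $|k|\le Y/\pi$ and $k\gamma_2\in\mathbb Z$, so $k=0$. It is proper, because by (7) the preimage of a compact subset of $\mathcal Z$ cannot accumulate on $U\times\partial R$. Its image $V$ is therefore a closed complex submanifold of $\mathcal Z$. No point of $V$ has a coordinate $w_n$ equal to zero.

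Let $\mathcal I$ be the set of holomorphic functions on $\mathcal Z$ that vanish on $V$ and are real at real points. Both $\mathcal Z$ and $V$ are invariant under conjugation. Hence every holomorphic function vanishing on $V$ equals $F+iF'$ with $F,F'\in\mathcal I$. Properties (i) and (ii) of Cartan's theorem thus hold for $\mathcal I$.

*Step 3: the statistics.* For $F\in\mathcal I$, write $F(\xi,w)=\sum_xF_x(\xi)w^x$ and define

$$\psi_F(x;\theta)=F_x(\xi)/c_A(x).$$

Choose a small ball $\Theta_0$ about $\theta(\eta^0)$, with $\xi$ ranging over a relatively compact subset of $U$. Choose a neighbourhood $\mathcal U$ of $\eta^0$ on which $\theta(\eta)\in\Theta_0$, $|a_1|+|b_1|<L$, and $q_n(t;\eta)\le e^{\epsilon/4}q_n(t)$ for all $n$ and all $t\in[0,1]$. Then $(\xi(\eta),q(t;\eta))\in V$, so (3) gives

$$\mathbb E_\eta[\psi_F(X;\theta(\eta))\mid t]=0\qquad(\eta\in\mathcal U,\ t\in[0,1]). \tag{8}$$

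Cauchy's inequalities on $\overline\Omega_{\epsilon/2}$ give

$$|F_x(\xi)|\le Ce^{-\epsilon|x|/2}r(t)^{-x}$$

uniformly over $\Theta_0$ and $t\in[0,1]$. The same bound holds for the first two derivatives in $\xi$. Put

$$\Psi(x)=1+\sup_{\Theta_0}\big(|\psi_F|+\|\partial_\theta\psi_F\|+\|\partial_\theta^2\psi_F\|\big).$$

Since $r(t)^{px}=q(t)^x$ and the remaining factors grow polynomially,

$$\Psi(x)^pf_\eta(x\mid t)\le Ce^{-c|x|}\qquad(\eta\in\mathcal U,\ t\in[0,1]). \tag{9}$$

Finally, $(\xi^0,0)\notin V$. By (i), some $F\in\mathcal I$ has $\psi_F(0;\theta(\eta^0))\ne0$. ∎

### A.5. *Proof of Proposition 3.*

Take $p=2$. We first show that the statistics just constructed detect every change in $\theta$.

**LEMMA 1.** *In the setting of Section A.4, let $G\in\mathcal P$ not be a point mass. There are $3N-2$ functions in $\mathcal I$ whose statistics form a vector $\psi$ with $\mathbb E_{\eta^0,G}\,\partial_\theta\psi(X;\theta(\eta^0))$ invertible.*

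*Proof.* For a real direction $\dot\theta=(\dot\xi,\dot A)$, let $\ell_F=\mathbb E_{\eta^0,G}[\partial_\theta\psi_F\cdot\dot\theta]$. It suffices to show that if $\ell_F=0$ for all $F\in\mathcal I$, then $\dot\theta=0$.

We have

$$\partial_{A_n}\log c_A(x)=\sum_{k=0}^{x_n-1}\frac1{A_n+k}=\int_0^1\frac{1-\tau^{x_n}}{1-\tau}\,\tau^{A_n-1}d\tau .$$

Let $q^{n,\tau}(t)$ denote $q(t)$ with its $n$th coordinate multiplied by $\tau$. Using (3) and $F(\xi^0,q(t))=0$, we obtain

$$\ell_F=\int\omega(t)\Big\{\partial_\xi F(\xi^0,q(t))\cdot\dot\xi+\sum_n\dot A_n\int_0^1\frac{F(\xi^0,q^{n,\tau}(t))}{1-\tau}\,\tau^{A_n-1}d\tau\Big\}G(dt). \tag{10}$$

The quotient is bounded, because its numerator vanishes at $\tau=1$.

For a real polynomial $Q(w)$, the product $QF$ also lies in $\mathcal I$. Formula (10) shows that $\ell_{QF}=\int Q\,d\nu_F$ for a finite signed measure $\nu_F$ on $[0,1]^N$. This measure is the sum of a part carried by the points $q(t)$ and, for each $n$, a part carried by the points $q^{n,\tau}(t)$. All its moments vanish, so $\nu_F=0$.

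Fix $n$ and a point $t_0$ in the support of $G$. The point $(\xi^0,q^{n,0}(t_0))$ lies in $\mathcal Z\setminus V$. By (i), some $F_0\in\mathcal I$ is nonzero there. Take $F=F_0^2$. Only the $n$th inner integral in (10) gives mass to the set $\{w_n<\min_tq_n(t)\}$, and that mass is $\dot A_n$ times a positive number. Hence $\dot A_n=0$ for every $n$.

Only the first part of $\nu_F$ now remains. Since $t\mapsto q(t)$ is injective, continuity gives $\partial_\xi F(\xi^0,q(t))\cdot\dot\xi=0$ for every $F\in\mathcal I$ and every $t$ in the support of $G$. By (ii), $(\dot\xi,0)$ is tangent to $V$ at $\Phi(\xi^0,z)$, where $z=a_1^0+b_1^0t$. So there is $\dot z$ with

$$\dot\alpha_n+\dot\gamma_nz+\gamma_n^0\dot z=0\quad\text{for all }n,$$

where $\dot\alpha_1=\dot\gamma_1=0$. The case $n=1$ gives $\dot z=0$. Two distinct support points then give $\dot\xi=0$. ∎

**LEMMA 2.** *The law $P_{\eta,G}$ determines $A$ and the law of $(\log u_n(t))_n$. If $G$ is not a point mass, it determines $\theta$.*

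*Proof.* The counts are conditionally Poisson with intensities $\lambda_n=u_n(t)\zeta_n$, where the $\zeta_n\sim\mathrm{Gamma}(A_n,1)$ are independent of each other and of $t$. The generating function of $X$ determines the Laplace transform of $\lambda$ on $[0,1]^N$, and hence its law.

Since $t$ is bounded, $A_n=\sup\{k>0:\mathbb E\lambda_n^{-k}<\infty\}$. The characteristic function $\Gamma(A_n+iy)/\Gamma(A_n)$ of $\log\zeta_n$ never vanishes, so the law of $(\log u_n(t))_n$ is determined. If it has two support points, they determine the line that carries it, and hence $\xi$. ∎

*Part (a).* Use (8), (9) and Lemma 1. By (9) and dominated convergence, $J$ is continuous in $(\eta,G)$, so it remains invertible near $(\eta^0,G^0)$.

*Part (b).* Suppose that no neighbourhood and constant work. Then there are $(\eta_k,G_k)\to(\eta^0,G^0)$ and $(\eta_k',G_k')\in\mathcal K\times\mathcal P$ with

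$$\|\theta_k'-\theta_k\|>k\Delta_k ,$$

where $\theta_k,\theta_k'$ are their parameters and $\Delta_k$ is the distance between their laws. Since $\theta$ is bounded on $\mathcal K$, we have $\Delta_k\to0$. By compactness, we may assume that $(\eta_k',G_k')\to(\eta^1,G^1)$. Then $P_{\eta^1,G^1}=P^0$.

By Lemma 2, $(\eta^1,G^1)$ is obtained from $(\eta^0,G^0)$ by an invertible affine change of pseudotime. This change maps $[0,1]$ into $[0,1]$, because $G^0$ has full support. Apply it to each $(\eta_k,G_k)$, which alters neither the law nor $\theta_k$. Both sequences now converge to $(\eta^1,G^1)$.

The rates $b^1$ are rationally independent, $\Lambda_2(\eta^1)>1$, and $G^1$ is not a point mass. Let $\psi$ be given by Lemma 1 at this point, with invertible Jacobian $J^1$. Put $m_k(\vartheta)=\mathbb E_{\eta_k,G_k}\psi(X;\vartheta)$. For large $k$, (8) gives $m_k(\theta_k)=0$. By (9) and dominated convergence,

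$$m_k(\theta_k')=(J^1+o(1))(\theta_k'-\theta_k).$$

On the other hand, $\psi(X;\theta_k')$ has mean zero under $(\eta_k',G_k')$. Write $f_k,f_k'$ for the two mass functions. The Cauchy–Schwarz inequality and (9) give

$$\|m_k(\theta_k')\|=\Big\|\sum_x\psi(x;\theta_k')(f_k-f_k')(x)\Big\|\le C\Delta_k\Big\{\sum_x(1+|x|)^{N+1}\Psi(x)^2(f_k+f_k')(x)\Big\}^{1/2}\le C\Delta_k .$$

Thus $\|\theta_k'-\theta_k\|\le C\Delta_k$ for large $k$, a contradiction.

*Part (c).* Shrink $\mathcal V$ so that it lies in $\mathcal K\times\mathcal P$. A minimizer exists by compactness and continuity. For the empirical mass function $\hat f$ and the true mass function $f$,

$$\mathbb E\Big(\sqrt{\hat f(x)}-\sqrt{f(x)}\Big)^2\le\frac{\operatorname{Var}\hat f(x)}{f(x)}\le\frac1D .$$

The weights in $\Delta$ are summable, so $\mathbb E\,\Delta(\widehat P,P_{\eta,G})^2\le C/D$. The triangle inequality gives $\Delta(P_{\hat\eta,\hat G},P_{\eta,G})\le2\Delta(\widehat P,P_{\eta,G})$. Now apply (4).

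*Part (d).* Let $\bar\psi$ be the sample mean of $\psi$. With probability tending to one, the step

$$\tilde\theta=\hat\theta-\partial_\theta\bar\psi(\hat\theta)^{-1}\bar\psi(\hat\theta)$$

is well defined; otherwise set $\tilde\theta=\hat\theta$. By (c), (9) and Taylor's formula,

$$\tilde\theta-\theta=-(J+o_P(1))^{-1}\bar\psi(\theta)+O_P(D^{-1}).$$

The central limit theorem completes the proof. ∎

### A.6. *Proof of Proposition 4.*

Let $\eta_\tau$ be obtained from $\eta^0$ by adding $\tau$ to $\theta_j$, keeping $a_1$, $b_1$ and the other coordinates of $\theta$ fixed. Let $S$ be the score of $P_{\eta_\tau,G^0}$ at $\tau=0$. It has mean zero and satisfies $|S(x)|\le C(1+|x|)$.

Consider the functions $\mathbb E[\varphi(t)\mid X]$, where $\varphi$ is bounded and has $G^0$-mean zero. A centred $\psi\in L^2(P^0)$ orthogonal to all of them satisfies $\mathbb E[\psi\mid t]=0$, so it vanishes by Proposition 2. These functions are therefore dense in the centred subspace of $L^2(P^0)$. Given $\delta>0$, choose $\varphi$ with

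$$\big\|S+\mathbb E[\varphi(t)\mid X]\big\|_{L^2(P^0)}\le\delta .$$

For small $\tau$, the pair $(\eta_\tau,(1+\tau\varphi)G^0)$ lies in $\mathcal V$. Its mass function satisfies $f_\tau(x)\le Ce^{-c|x|}$ and $|\partial_\tau\log f_\tau(x)|\le C(1+|x|)$. The Fisher information $I(\tau)$ of this path is thus continuous, with $I(0)\le\delta^2$. Consequently,

$$\sum_x\Big(\sqrt{f_\tau(x)}-\sqrt{f_0(x)}\Big)^2\le\frac\tau4\int_0^\tau I(\tau')\,d\tau'\le(\delta^2+o(1))\frac{\tau^2}4 .$$

Take $\tau=3M/\sqrt D$. The total variation distance between the two $D$-fold product laws is at most $3M\delta/2+o(1)$. No estimate can be within $M/\sqrt D$ of both values of $\theta_j$. One of the two error probabilities is therefore at least $(1-3M\delta/2)/2-o(1)$. Let $\delta\to0$.

Finally, $\{\Lambda_2<1\}$ is open and generic points are dense. If $\Lambda_2(\eta^0)<1$, the interior of $\mathcal V$ contains a generic point to which this argument applies. ∎

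### A.7. *Proof of Proposition 5.*

The statement about the existence of $Y$ follows from Kronecker's theorem. In the coordinates $v$, the unit bidisc becomes $H\times H$, where $H=\{v:\operatorname{Re}v>-1/(2\kappa)\}$. The trajectory becomes $\{(e^z,e^{-gz}):z\in\mathbb R\}$. The hypothesis on $Y$ implies

$$e^{s\pm iY}\notin H\quad(s\ge0),\qquad e^{-g(s\pm iY)}\notin H\quad(s\le0). \tag{11}$$

We continue $F$ to $H\times H$ by a Cauchy integral, as in the classical solution of Cousin's problem.

For $v\in H\times H$, let $Z_1$ and $Z_2$ be the finite sets of solutions of $e^z=v_1$ and $e^{-gz}=v_2$ in the strip $|\operatorname{Im}z|<Y$. Choose a smooth path $\mathcal C$ from $-iY$ to $iY$ that is a graph over the imaginary axis and avoids $Z_1\cup Z_2$. It divides the strip into a left part $\mathcal S_-$ and a right part $\mathcal S_+$. Put

$$E_{\mathcal C}(v)=\prod_{z\in Z_1\cap\mathcal S_+}(1-v_2e^{gz})\prod_{z\in Z_2\cap\mathcal S_-}(v_1-e^z),$$

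$$T(v)=\partial_{v_1}\log E_{\mathcal C}(v)+\frac1{2\pi i}\int_{\mathcal C}\frac{g\,v_2\,dz}{(v_1-e^z)(e^{-gz}-v_2)} .$$

Keep $\mathcal C$ fixed and vary $v$ slightly. By (11), no root appearing in the products enters or leaves its part of the strip. So $E_{\mathcal C}$ and the integral are locally holomorphic in $v$. Moreover, $E_{\mathcal C}(v)=0$ exactly when $Z_1\cap Z_2\ne\emptyset$.

Suppose that $Z_1\cap Z_2=\emptyset$. At $z\in Z_1$, the residue of the integrand is $\partial_{v_1}\log(1-v_2e^{gz})$, with $z$ regarded as a function of $v_1$. At $z\in Z_2$, the residue is $-\partial_{v_1}\log(v_1-e^z)$. When $\mathcal C$ moves across a root, the change in the integral therefore cancels the change in the first term. Thus $T$ is independent of $\mathcal C$ and is meromorphic on $H\times H$.

For fixed $v_2$, the poles of $T(\cdot,v_2)$ are simple, have positive integer residues, and avoid $0$. Hence

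$$\widetilde F(v)=\exp\int_0^{v_1}T(\zeta,v_2)\,d\zeta$$

is single-valued and holomorphic where $Z_1\cap Z_2=\emptyset$. Locally it equals $E_{\mathcal C}$ times a nonvanishing holomorphic function. It therefore extends holomorphically to $H\times H$ and vanishes whenever $Z_1\cap Z_2\neq\emptyset$. In particular, it vanishes on the trajectory.

For small $v$, take $\mathcal C$ to be the straight segment, so that $E_{\mathcal C}=1$. Expanding the integrand gives

$$T(v)=-g\sum_{j,k\ge1}\frac{\sin((j-gk)Y)}{\pi(j-gk)}\,v_1^{j-1}v_2^k .$$

So $\widetilde F$ agrees with (5) near $0$, and $F$ is holomorphic on the whole unit bidisc in $w$. Cauchy's inequalities give $|\psi(x)|\le C_\delta e^{\delta|x|}$ for every $\delta>0$, so all conditional moments are finite. The conditional mean is zero by (3), and $\psi(0)=F(0)=1$. ∎
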